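# How Many Langevin Chains Must Share Noise to Weigh Two Modes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Langevin chains can share their Gaussian noise while each keeps its usual law. On nearly Gaussian targets this removes most of the variance of a posterior-mean estimate. We determine what it can do on a target with two modes. Let the target be proportional to $e^{-V/\varepsilon}$, where $V$ has two wells of equal depth in $\mathbb R^d$, and run $K$ chains in continuous time. We allow every coupling in which each chain's noise is fresh given the past of the ensemble, including couplings that read the states and know the target. As $\varepsilon\to0$ there is a sharp threshold at $\varepsilon\log K=\theta$. Below it, no coupling removes any fixed fraction of the long-run variance of an estimate that distinguishes the modes. Above it, one coupling removes all but a vanishing fraction for every such estimate. The exponent $\theta$ is half the $L^1$ distance between the rates at which a chain gains energy on the two paths to the saddle, after the best shift in time. In one dimension it vanishes only if $V$ is symmetric between its minima.

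## 1 Introduction

When a posterior has two modes, the hard part of estimating its mean is finding the weight of each. A Langevin chain learns the weights by crossing between the modes, and crossings are rare. With independent chains, the number sitting in one mode drifts up and down at random. Could we arrange the noise so that whenever one chain crosses, another crosses back?

Farell [6] showed how much a simple arrangement achieves near a Gaussian. Centering the noise across chains cancels its effect on the ensemble mean for a quadratic potential. It also gave gains of two to three orders of magnitude on logistic posteriors. The same paper reports a different outcome for the occupancy of one mode in a Gaussian mixture. As the modes separated, the variance relative to independent chains rose from $0.44$ to about one. Opposite pairs still removed essentially all the variance at equal weights, because the paired chains became mirror images. This leaves open whether a better coupling could work without symmetry.

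The answer depends on how the two wells are climbed. A chain that crosses a barrier of height $\Delta$ first follows gradient *ascent* from its minimum to the saddle. Let $p_-(t)$ and $p_+(t)$ be the rates at which $V$ increases along the two ascents. Each integrates to $\Delta$. Define

$$
\theta=\Delta-\max_{s\in\mathbb R}\int\min\{p_-(t),p_+(t+s)\}\,dt
=\frac12\min_{s\in\mathbb R}\|p_--p_+(\cdot+s)\|_{L^1}. \tag{1}
$$

Shared noise can lift two chains together only at the slower of their two rates. The rest of the climb must come from luck, and it takes $e^{\theta/\varepsilon}$ chains to supply that luck.

**Contributions.** Theorem 1 shows that below this threshold independent chains are asymptotically optimal among all fresh couplings. Theorem 2 constructs a coupling whose variance ratio tends to zero above it. Both hold in every fixed dimension, and their exponents agree. Proposition 1 shows that $\theta$ is positive under a simple condition on the two Hessians. Proposition 2 shows that centering three or more chains gains nothing even when the wells are symmetric.

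## 2 Background

### 2.1 Double wells and their climbs

Throughout, $V\in C^\infty(\mathbb R^d)$ has a bounded Hessian that is uniformly positive definite outside a ball. It has exactly three critical points, all nondegenerate. Two are minima $x_\pm$ with $V(x_\pm)=0$. The third is a saddle $z$ of index one with $V(z)=\Delta>0$. The target is $\pi\propto e^{-V/\varepsilon}$. Equal depths are what keeps both modes at positive weight as $\varepsilon\to0$. The two weights may differ.

The set $\{V<\Delta\}$ has two components $D_\pm\ni x_\pm$, whose closures meet only at $z$. Up to shifts in time, exactly two curves satisfy

$$
\dot\gamma_\pm=\nabla V(\gamma_\pm),\qquad \gamma_\pm(-\infty)=x_\pm,\qquad \gamma_\pm(+\infty)=z .
$$

We call them the climbs. The rates in (1) are $p_\pm=\frac{d}{dt}V(\gamma_\pm)=|\nabla V(\gamma_\pm)|^2$.

### 2.2 Fresh couplings and the estimates from one run

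Chain $i$ solves

$$
dX^i_t=-\nabla V(X^i_t)\,dt+\sqrt{2\varepsilon}\,dB^i_t,\qquad X_0^i\sim\pi . \tag{2}
$$

After rescaling time, this is the small-step limit of the unadjusted Langevin algorithm. A coupling of $K$ chains is *fresh* if every $B^i$ is a Brownian motion for one common filtration $(\mathcal F_t)$ and the starts are $\mathcal F_0$-measurable. This is the continuous-time form of the condition in [6], also called co-adaptedness. The correlations may depend on $V$, on the observable and on the whole past.

A measurable function $f$ *separates the modes* if it is bounded by a polynomial, is continuous at $x_\pm$, and has $f(x_-)\ne f(x_+)$. Mode occupancy is an example. So is every linear prediction $a^\top x$ with $a^\top(x_+-x_-)\neq0$. We compare a coupling with $K$ independent chains through

$$
\mathcal R_t(f)=\frac{\operatorname{Var}\widehat f_t}{\operatorname{Var}_{\rm iid}\widehat f_t},
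\qquad
\widehat f_t=\frac1{Kt}\sum_{i=1}^K\int_0^tf(X^i_s)\,ds .
$$

We let $t\to\infty$ first. The notation $o(1)$ refers to the subsequent limit $\varepsilon\to0$.

### 2.3 Related work

Frigessi, Gåsemyr and Rue [8] and Craiu and Meng [4] reduce the variance of Markov chain averages by antithetic coupling, with guarantees based on monotonicity. Piponi, Hoffman and Sountsov [14] do so for Hamiltonian Monte Carlo and point out that the gain relies on symmetry. The nonquadratic variance-ratio bound in [6] requires strong convexity and a fixed correlation matrix.

The closest general work is by Nüsken and Pavliotis [13]. They pose the problem of minimizing asymptotic variance over Markovian couplings, show that extremal couplings are singular, and optimize to first order around independence. We find the limiting optimal value for a double well, as a function of the number of chains. The last phase of our construction uses their idea of aligning the noise with the gradient of the relevant martingale.

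Fresh couplings are known to be weaker than general ones at making two diffusions meet [2], and optimal meeting can force symmetry [1]. Theorem 1 is a restriction of this kind for variance.

That rare crossings follow the climbs is classical [7]. We prove the version we need in Appendix A and take the spectral estimates from Menz and Schlichting [12]. Our analysis of the construction uses size-biasing in the manner of [11]. Proposition 2 uses the hypercontractive argument for small sets from [10].

## 3 The threshold exponent

**Proposition 1 (When the exponent is positive).** We have $0\le\theta<\Delta$, with $\theta=0$ exactly when $p_-$ is a translate of $p_+$. For $d=1$, this means that $V$ is symmetric about $z$ on the interval between its minima. In any dimension, $\theta>0$ if $\nabla^2V(x_-)$ and $\nabla^2V(x_+)$ have no common eigenvalue.

*Proof.* The overlap in (1) is positive and continuous in $s$, and it vanishes at infinity. So the maximum is attained, which gives the first claim. If $p_-=p_+$ after a shift, the climbs have the same height and speed at all times. For $d=1$ they are then mirror images, and the converse is clear. Finally, by Perron's theorem on solutions converging to an equilibrium [3, Ch. 13], $(2t)^{-1}\log p_\pm(t)$ tends to an eigenvalue of $\nabla^2V(x_\pm)$ as $t\to-\infty$. Translates have the same limit. ∎

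For an example, join two parabolas with curvatures $\mu_\pm$ at height $\Delta$ and round off the corner. As the rounding shrinks, the shifted rates converge in $L^1$ to $2\mu_\pm\Delta e^{2\mu_\pm t}\mathbf 1\{t<0\}$. Their level sets are nested, so the best further shift is zero. With $r=\mu_+/\mu_->1$,

$$
\theta/\Delta\;\longrightarrow\; r^{-1/(r-1)}-r^{-r/(r-1)} .
$$

This equals $1/4$ when one mode has twice the variance of the other, and it tends to one as $r$ grows.

## 4 No variance reduction below the threshold

**Theorem 1 (Independent chains are asymptotically optimal).** Let $f$ separate the modes and let $\delta>0$. Uniformly over $K\le e^{(\theta-\delta)/\varepsilon}$ and over all fresh couplings of $K$ chains,

$$
\liminf_{t\to\infty}\mathcal R_t(f)\ge1-o(1).
$$

*Proof sketch.* Cut time into blocks. The variance contributed by a block is controlled by the net number $J$ of crossings in it. Since $J$ is an integer, $J^2\ge|J|$. A reduction therefore requires opposite crossings in the same block.

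Given the past, a chain gains energy $y$ in a short interval with probability at most $Ce^{-y/\varepsilon}$. Freshness lets us apply this bound in each interval to whichever of two chains is climbing faster. Opposite climbs therefore cost at least $\int\max(p_-,p_+)\ge\Delta+\theta$, whatever their timing. The expected number of opposite pairs is at most about $K^2e^{-(\Delta+\theta)/\varepsilon}$, against $Ke^{-\Delta/\varepsilon}$ crossings (Appendix B).

**Remark 1 (The role of freshness).** Keeping each chain's path law is a much weaker constraint. At fixed $\varepsilon$, a time average is asymptotically Gaussian. Matching two whole paths by opposite quantiles of their averages then gives $\mathcal R_t\to0$ with $K=2$. That coupling looks into the future.

If $V$ is symmetric under $x\mapsto 2z-x$, two mirrored chains estimate the mean exactly. Centering more chains loses this.

**Proposition 2 (Centered noise).** Let $B^i=\sqrt{K/(K-1)}\,(W^i-\bar W)$, where the $W^i$ are independent Brownian motions, independent of the starts, and $\bar W$ is their average. Let $\delta>0$ and $3\le K\le e^{(\Delta-\delta)/\varepsilon}$. For every $V$ as above and every $f$ that separates the modes, the lower and upper limits of $\mathcal R_t(f)$ are both $1+o(1)$.

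Appendix B gives the proof.

## 5 Cancellation above the threshold

With enough chains, the count in Theorem 1 no longer forbids a partner for every crossing. We still have to produce those partners without knowing which chains will cross.

**Theorem 2 (A vanishing variance ratio).** Let $\delta>0$ and $K\ge e^{(\theta+\delta)/\varepsilon}$. There is a fresh coupling with independent starts such that, for every $f$ that separates the modes,

$$
\limsup_{t\to\infty}\mathcal R_t(f)=o(1).
$$

*Proof sketch.* Chains that leave the bottoms of the wells at the same time form a cohort. Call a member's conditional probability of crossing its *stake*. By stationarity, the total stakes on the two sides begin nearly equal. We expose both totals by exactly the same amount to one common Brownian motion. This noise changes the expected number of crossings but leaves the expected net number unchanged.

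Usually the common noise is unfavorable and nobody crosses. Seen from a chain that does cross, however, it multiplies both totals by about $\exp(\varepsilon^{-1}\int\min(p_-,p_+))$. Crossings therefore come in balanced bursts of about $Ke^{-\theta/\varepsilon}$ chains. Near the saddle we choose signs so that the remaining noise of an entire burst is comparable to that of one chain (Appendix C).

## 6 Limitations and conclusion

The theorems concern the diffusion, in fixed dimension, with two wells of equal depth and one saddle. They model the high-barrier regime of the experiment in [6] but do not cover its mixture or its fixed step size. They also leave open the window $\varepsilon\log K\to\theta$. The coupling in Theorem 2 uses exact crossing probabilities, so it shows that the lower bound is sharp without providing a practical sampler.

When $\theta>0$, no fresh rule for sharing noise among polynomially many chains improves the estimate of a mode weight to leading order. This holds however much the rule knows about the target.

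## Appendix A. Single-chain estimates

Here $X$ is one stationary chain, with semigroup $P_t$ and generator $\mathcal L$. We write $\Pr_x$ for a start at $x$. Positive constants $c,C$ do not depend on $\varepsilon$, on $K$ or on the coupling, and $\varepsilon$ is taken small last. Set

$$
R=\varepsilon^{-2},\qquad T=\exp(\varepsilon^{-2/3}).
$$

A term is *tiny* if its $L^2$ norm is $O(e^{-c/\varepsilon^2})$. It stays tiny after multiplication by $e^{C/\varepsilon}$.

Let $D$ be the set of points strictly closer to $D_+$ than to $D_-$, and let $\Sigma$ be the closed set of equidistant points. Call $D$ side $+$ and its complement side $-$. A path that changes sides meets $\Sigma$. On $\Sigma$ we have $V\ge\Delta$, with equality only at $z$.

### A.1 Energy bounds

**Lemma 1.** For all $x$ and $y$,

$$
\Pr\nolimits_x\Big(\max_{[0,1]}V(X)\ge y\Big)\le Ce^{(V(x)-y)/\varepsilon}, \tag{3}
$$

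$$
\Pr\nolimits_x\Big(\max_{[0,2T]}V(X)\ge\Delta\Big)\le e^{C/\sqrt\varepsilon}\,e^{-\Delta/\varepsilon}\big(e^{V(x)/\varepsilon}+T\big). \tag{4}
$$

For fixed $y>0$, with $y<\Delta$ in (6),

$$
\Pr\Big(\max_{[0,t]}V(X)\ge y\Big)\le C(1+t)\varepsilon^{-d/2}e^{-y/\varepsilon}, \tag{5}
$$

$$
\Pr\Big(\max_{[0,1]}V(X)\ge y,\ \max_{[0,2T]}V(X)\ge\Delta\Big)\le e^{C/\sqrt\varepsilon}\,e^{-\Delta/\varepsilon}. \tag{6}
$$

*Proof.* For $0<a\le1$,

$$
\mathcal Le^{aV/\varepsilon}=ae^{aV/\varepsilon}\big(\operatorname{tr}\nabla^2V-(1-a)|\nabla V|^2/\varepsilon\big).
$$

With $a=1$, the process $e^{V(X_t)/\varepsilon-Ct}$ is a supermartingale, which gives (3).

For (4), take $a=1-\sqrt\varepsilon$. Nondegeneracy gives $|\nabla V|^2\ge c\min(V,\Delta-V)$ on $\{V\le\Delta\}$. So the display is nonpositive where $C\sqrt\varepsilon\le V\le\Delta-C\sqrt\varepsilon$, and it is at most $Ce^{C/\sqrt\varepsilon}$ below that range. Apply Dynkin's formula, stopped at level $\Delta-C\sqrt\varepsilon$. For starts above that level, (4) is trivial.

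The density of $\pi$ is at most $C\varepsilon^{-d/2}e^{-V/\varepsilon}$, and $\int_{V\ge y}e^{-V/\varepsilon}\le Ce^{-y/\varepsilon}$. Integrating (3) over $\{V<y\}$ and summing over unit intervals gives (5).

For (6), bound the starts with $V\ge\Delta$ by (5), and integrate (4) over the starts with $y\le V<\Delta$. For the other starts, stop at level $y$ and multiply (5) by (4). ∎

### A.2 Reduction to one block

Let $0<\lambda\le\lambda_2$ be the first two nonzero eigenvalues of $-\mathcal L$ on $L^2(\pi)$. Let $\psi$ be a unit eigenfunction for $\lambda$. We use

$$
\lambda\ge ce^{-\Delta/\varepsilon},\qquad\lambda_2\ge c .
$$

The first bound is [12, Corollary 2.15]. The second follows by the min–max principle from [12, Theorem 2.9]. That theorem splits $\mathbb R^d$ into two sets on which the conditional laws of $\pi$ have Poincaré constants $O(\varepsilon)$.

Write $\chi=\mathbf 1_D-\pi(D)=b\psi+\chi^\perp$ with $\chi^\perp\perp\psi$. By Laplace's method, $\|\chi\|_2\ge c$. The probability of being on different sides at times $0$ and $t$ is

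$$
\|P_t\mathbf 1_D-\mathbf 1_D\|_1=2\langle\chi,\chi-P_t\chi\rangle ,
$$

and (5) bounds it with $y=\Delta$. Taking $t=1$ gives $\lambda\le C\varepsilon^{-d/2}e^{-\Delta/\varepsilon}$. Taking $t=R$ gives $\|\chi^\perp\|_2^2=o(\lambda T)$, so $|b|\ge c$. Put

$$
v=2b^2\lambda T,\qquad q=P_R\mathbf 1_D .
$$

The right side of (6) is $o(v)$. The same identity at $t=R$ and $t=T$ gives

$$
\|q-\mathbf 1_D\|_1=o(v),\qquad
\Pr(X_0\notin D,X_T\in D)=\Pr(X_0\in D,X_T\notin D)=(1+o(1))\frac v2 . \tag{7}
$$

Since $e^{-\lambda_2R}$ is tiny, uniformly in $t\ge0$,

$$
P_tq-\pi(D)=be^{-\lambda(t+R)}\psi+\text{tiny}=e^{-\lambda t}(q-\pi(D))+\text{tiny}. \tag{8}
$$

For block $j=0,1,\ldots$ define

$$
\zeta^i_j=q(X^i_{(j+1)T})-P_Tq(X^i_{jT}),\qquad Z_j=\sum_i\zeta_j^i .
$$

Under a fresh coupling the $Z_j$ are martingale differences.

**Lemma 2.** We have $\mathbb E(\zeta^i_j)^2=(1+o(1))v$. Let $f$ separate the modes, let $K\le e^{(\Delta-\delta)/\varepsilon}$, and fix $\varrho\ge0$. If a fresh coupling has $\mathbb EZ_j^2\ge(\varrho-o(1))Kv$ uniformly in $j$, then $\liminf_t\mathcal R_t(f)\ge\varrho-o(1)$. The corresponding statement holds for upper bounds.

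*Proof.* The martingale $\Lambda_t=\psi(X_t)-\psi(X_0)+\lambda\int_0^t\psi(X_s)ds$ has $\mathbb E\Lambda_t^2=2\lambda t$. By (8),

$$
\zeta_0=b\int_0^Te^{-\lambda(T+R-s)}d\Lambda_s+\text{tiny}.
$$

Hence $\|\zeta_0-b\Lambda_T\|_2\le\lambda T$, which proves the first claim.

Write $f-\pi(f)=b_f\psi+f^\perp$. Since $\pi$ concentrates at $x_\pm$, this function is $(f(x_+)-f(x_-))\chi+o(1)$ in $L^2(\pi)$. So $|b_f|\ge c$. The bound on $\lambda_2$ gives $\|\int_0^tf^\perp(X_s)ds\|_2^2\le Ct$. For one chain, the errors $\zeta_j-b(\Lambda_{(j+1)T}-\Lambda_{jT})$ are orthogonal. Therefore

$$
\Big\|\frac{b\lambda}{b_f}\int_0^{\ell T}(f(X_s)-\pi(f))\,ds-\sum_{j<\ell}\zeta_j\Big\|_2\le C\lambda T\sqrt\ell+2 .
$$

Sum over chains by the triangle inequality, divide by $\sqrt{\ell Kv}$, and let $\ell\to\infty$. The error is $O(\sqrt{K\lambda T})=o(1)$. The main term has squared norm $(\ell Kv)^{-1}\sum_{j<\ell}\mathbb EZ_j^2$, which is $1+o(1)$ for independent chains. An incomplete final block does not affect the limit. ∎

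### A.3 Crossings follow the climbs

**Lemma 3.** Fix $\kappa>0$, and let $I$ be a time interval of length at most $3T$. Outside an event of probability at most $e^{-(\Delta+c)/\varepsilon}$, the following holds. Whenever $X_u\in\Sigma$ with $u\in I$, there are a sign and a shift $s$ such that

$$
|X_t-\gamma_\pm(t-s)|\le\kappa\quad\text{for all }t\in I\text{ with }t\le u .
$$

*Proof.* Call a continuous path $\phi$ on a compact interval starting at $0$ an $\eta$-orbit if

$$
\Big|\phi_t-\phi_s+\int_s^t\nabla V(\phi)\Big|\le\eta\quad\text{whenever }0\le t-s\le1.
$$

Let $\Phi_t$ be the gradient-descent flow. By Gronwall's inequality, an $\eta$-orbit stays within $O(\eta)$ of this flow on any interval of fixed length.

*Step 1 (trapping).* Let $\Omega$ be compact and forward invariant, with $\Gamma=\bigcap_{t\ge0}\Phi_t\Omega$ in its interior. For every $r>0$ and all small $\eta$, an $\eta$-orbit starting within $\eta$ of $\Gamma$ stays within $r$ of $\Gamma$. To see this, assume the $r$-neighborhood of $\Gamma$ lies in $\Omega$, and choose $t_r$ with $\Phi_{t_r}\Omega$ within $r/2$ of $\Gamma$. Gronwall's inequality covers $[0,t_r]$ and then carries the claim from time $t-t_r$ to time $t$.

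This applies to each component of $\{V\le\Delta/2\}$, with $\Gamma=\{x_\pm\}$. It also applies to $\{V\le\Delta+1\}$. There $\Gamma$ is the closure of the two climbs, because a trajectory bounded in negative time converges backward to a critical point.

*Step 2 (orbits from the saddle).* For small $\eta$, every $\eta$-orbit starting within $\eta$ of $z$ stays within $\kappa$ of some $\gamma_\pm(s-\cdot)$.

Choose a small $r_0\le\kappa/2$ such that a climb which comes within $2r_0$ of $z$ stays within $\kappa/2$ of $z$ afterwards. If $\phi$ never leaves the ball $B(z,r_0)$, any large $s$ works. Otherwise let $t_0$ be its exit time. By Step 1, $\phi_{t_0}$ is within $r\le r_0/2$ of a point $\gamma_\pm(s_0)$, where $s_0$ lies in a compact range determined by $r_0$. Take $s=s_0+t_0$.

Before $t_0$, both paths are within $\kappa/2$ of $z$. After $t_0$ they stay within $O(r+\eta)$ of each other for any fixed time. We choose that time long enough for trapping at $x_\pm$ to take over, and then take $r$ and $\eta$ small.

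*Step 3 (time reversal).* Fix this $\eta$ and let $\eta'\le\eta/2$. On $\Sigma\setminus B(z,\eta')$ we have $V\ge\Delta+c'$ for some $c'>0$. By (5) we may discard paths that reach this level. Put a grid of mesh at most $\varepsilon$ on $I$, including its endpoints. Except with probability $e^{-c/\varepsilon^2}$, every visit to $\Sigma$ is followed by a grid time $u'$ with $X_{u'}\in B(z,2\eta')$.

For fixed $u'$, the last event has probability at most $C\varepsilon^{-d/2}e^{-(\Delta-O(\eta'^2))/\varepsilon}$. By reversibility, $(X_{u'-t})_{t\ge0}$ again solves (2). Given its start, it fails to be an $\eta$-orbit with probability at most $CTe^{-c_d\eta^2/\varepsilon}$, where $c_d>0$ depends only on $d$. Take $\eta'$ small relative to $\eta$, sum over the $O(T/\varepsilon)$ grid times, and apply Step 2. ∎

## Appendix B. Lower-bound proofs

Say that chain $i$ *climbs side $\pm$ at time $s\ge L$* if $|X^i_{s+t}-\gamma_\pm(t)|\le2\kappa$ for all $|t|\le L$.

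**Lemma 4 (Opposite climbs).** For every $\delta>0$ there is $L$ such that the following holds for all small $\kappa$. Take any fresh coupling, any chains $i,j$ (possibly equal), and any times $s,s'\ge L$. The probability that $i$ climbs side $-$ at $s$ and $j$ climbs side $+$ at $s'$ is at most $Ce^{-(\Delta+\theta-\delta)/\varepsilon}$.

*Proof.* Divide time into cells $I_k$ of length $h\le1$. Put $a_k=\int_{I_k}p_-(t-s)\,dt$ if $I_k\subset[s-L,s+L]$, and $a_k=0$ otherwise. Define $a_k'$ likewise from $p_+$ and $s'$.

Choose $L$ large and then $h$ small. The step functions with values $a_k/h$ and $a_k'/h$ are then within $\delta/4$ in $L^1$ of the two shifted rates, whatever the shifts. Since $\max(x,y)=x+y-\min(x,y)$, definition (1) gives

$$
\sum_k\max(a_k,a_k')\ge\Delta+\theta-\delta/2 .
$$

At most $4L/h$ terms are positive. In each such cell select the chain with the larger value. This selection is deterministic. On the event in question, the selected chain gains energy at least $\max(a_k,a_k')-O(\kappa)$ over the cell. By freshness and (3), the probability of that gain, given the ensemble's past at the start of the cell, is at most

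$$
C\exp\big(-[\max(a_k,a_k')-O(\kappa)]/\varepsilon\big).
$$

Multiply over the cells and take $\kappa$ small. ∎

**Proof of Theorem 1.** By Lemma 2 it suffices to bound $\mathbb EZ_j^2$ below. A fresh coupling shifted in time is again fresh, so take $j=0$. Let $N_\pm$ count the chains that are on side $\pm$ at time $0$ and on the other side at time $T$. Put $J=N_--N_+$.

*Step 1 (crossings rarely cancel).* Take $L$ from Lemma 4 with $\delta/2$ in place of $\delta$, and let $y=\frac12\min_\pm V(\gamma_\pm(-L))$. Apply (6) and Lemma 3 to one chain. Outside an event of probability $o(v)$, a chain counted in $N_\pm$ starts with $V<y$ and follows a shifted climb within $\kappa$ until it meets $\Sigma$ at a time $u\le T$.

For small $\kappa$, the starting point forces the sign to be $\pm$ and the shift to satisfy $s\ge L$. The bound $V(X_u)\ge\Delta$ forces $s+L\le u$. Rounding $s$ to a fixed fine grid, we find that the chain climbs side $\pm$ at one of $O(T)$ deterministic times.

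For nonnegative integers, $\min(x,y)\le xy$. Lemma 4 therefore gives

$$
\mathbb E\min(N_-,N_+)\le o(Kv)+CK^2T^2e^{-(\Delta+\theta-\delta/2)/\varepsilon}=o(Kv).
$$

By (7),

$$
\mathbb E|J|=\mathbb E(N_-+N_+)-2\,\mathbb E\min(N_-,N_+)=(1+o(1))Kv.
$$

*Step 2 (integrality).* By (8), $Z_0=J+\mathcal E+\mathcal E'$, where

$$
\mathcal E=\sum_i\big[(q-\mathbf 1_D)(X^i_T)-(q-\mathbf 1_D)(X_0^i)\big]+\text{tiny},
\qquad
\mathcal E'=(1-e^{-\lambda T})\sum_i\big(q(X_0^i)-\pi(D)\big).
$$

Here $\mathbb E|\mathcal E|=o(Kv)$ by (7), and $|\mathcal E'|\le K\lambda T=o(1)$. Pathwise,

$$
Z_0^2\ge(1-2K\lambda T)|J|-2|\mathcal E| .
$$

This is trivial when $J=0$. When $|J|\ge1$ it follows from $Z_0^2\ge2|Z_0|-1$. Taking expectations gives $\mathbb EZ_0^2\ge(1-o(1))Kv$. ∎

**Proof of Proposition 2.** Take block $0$ and condition on its start. Then $\zeta^i=\zeta^i_0$ is a mean-zero function of $B^i$ with $|\zeta^i|\le1$. Let $v^i_r$ be the squared norm of its Wiener chaos component of degree $r$. Two different Brownian motions have correlation $-1/(K-1)$, of size at most $1/2$. Mehler's formula [9] gives

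$$
\big|\mathbb E[\zeta^i\zeta^j\mid\mathcal F_0]\big|\le\frac1{K-1}\sum_{r\ge1}2^{-r}(v_r^i+v_r^j).
$$

Nelson's hypercontractive inequality [9] bounds $\sum_r2^{-r}v^i_r$ by the squared conditional $L^{3/2}$ norm of $\zeta^i$. This is at most $\mathbb E[|\zeta^i|\mid\mathcal F_0]^{4/3}$. Since $0\le q\le1$, (8) gives

$$
\mathbb E[|\zeta^i|\mid\mathcal F_0]\le2|P_Tq-\mathbf 1_D|(X_0^i)\le2\lambda T+2|q-\mathbf 1_D|(X_0^i)+\text{tiny}.
$$

By (7), the $4/3$ power of the right side has mean $o(v)$. The covariances thus sum to $o(Kv)$, and $\mathbb EZ_0^2=(1+o(1))Kv$. The same holds in every block, so Lemma 2 applies. ∎

## Appendix C. The coupling above the threshold

Fix $\alpha$ with $\theta<\alpha<\min(\theta+\delta,\Delta)$. Split the chains into independent groups with sizes between $e^{\alpha/\varepsilon}$ and $3e^{\alpha/\varepsilon}$. The overall variance ratio is a weighted average of the group ratios. So we may assume that $K$ lies in this range.

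Shift $\gamma_+$ so that the maximum in (1) is attained at $s=0$, and put $p_*=\min(p_-,p_+)$. Choose $L$ and $\omega>0$ with

$$
\alpha-\Delta+\int_{-L}^Lp_*\ge4\omega.
$$

Since $\int_t^Lp_*\le\Delta-V(\gamma_\pm(t))$,

$$
\alpha+\int_{-L}^tp_*\ge V(\gamma_\pm(t))+4\omega\qquad(|t|\le L). \tag{9}
$$

### C.1 Construction

We describe the block $[0,T]$ and repeat the rule in every block. The martingale $M^i_t=P_{T-t}q(X^i_t)$ takes values in $(0,1)$ and has $M_T^i-M^i_0=\zeta^i_0$. It satisfies

$$
dM^i=H^i\cdot dB^i,\qquad H^i_t=\sqrt{2\varepsilon}\,\nabla P_{T-t}q(X_t^i).
$$

Since $\nabla^2V$ is bounded, the Bismut–Elworthy–Li formula [5] gives $\|\nabla P_1g\|_\infty\le C\|g\|_\infty/\sqrt\varepsilon$ for bounded $g$. Hence $|H^i|\le C_0$ for a constant $C_0$.

Let $y_\pm=V(\gamma_\pm(-L))$ and $A_\pm=D_\pm\cap\{V<y_\pm\}$. Let $t_k=R+1+k\varepsilon$ for $1\le k\le n$, where $n$ is the largest index with $t_n+2L\le T$. Chain $i$ *joins cohort $k$ on side $\pm$* at time $t_k$ if $X_R^i\in A_\pm$ and its first exit from $A_\pm$ after time $R$ lies in $(t_k-\varepsilon,t_k]$. A chain joins at most one cohort per block.

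The stake of a member is $Y^i=M^i$ on side $-$ and $Y^i=1-M^i$ on side $+$. Nonmembers have stake zero. For a member, define $\beta^i$ by $dY^i=Y^i\beta^i\cdot dB^i$. Let $m_\pm$ be the cohort's total stake on side $\pm$, and put $m=m_-+m_+$.

All Brownian motions denoted by $W$ below are independent, and each cohort has its own.

*Before joining.* Chain $i$ uses private noise, $dB^i=dW^i$.

*The common phase, $[t_k,t_k+2L]$.* For the members, put

$$
\nu^i=\frac{\beta^i}{1+|\beta^i|},\qquad
S_\pm=\sum_{i\text{ on side }\pm}Y^i\beta^i\cdot\nu^i,\qquad
S=\big(\min(S_-,S_+)-m\big)_+ .
$$

For a member on side $\pm$, let $\sigma^i=S\nu^i/\max(S_\pm,m)$, so that $|\sigma^i|<1$. With one scalar Brownian motion $W^0$ for the cohort, set

$$
dB^i=\sigma^i\,dW^0+(I-\sigma^i\sigma^{i\top})^{1/2}dW^i .
$$

If $S>0$, then $S_\pm>m$. So the coefficient of $dW^0$ in each of $dm_-$ and $dm_+$ is exactly $S$. Writing $G=m_--m_+$, we have

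$$
d\langle m\rangle\ge4S^2dt,\qquad d\langle G\rangle\le\sum_{\text{members}}|H^i|^2dt . \tag{10}
$$

The sum of the $M^i$ over the cohort differs from $G$ by a constant.

*The final phase, $[t_k+2L,T]$.* Call the cohort *large* if $m\ge e^{\omega/\varepsilon}$ at time $t_k+2L$. If it is not large, its members return to private noise.

For a large cohort, consider any fixed list of vectors $(H^i)$ with $|H^i|\le C_0$. Choose orthogonal matrices $O_i$ that put all the $O_i^\top H^i$ on one line. Choosing each sign to oppose the running sum gives $|\sum_iO_i^\top H^i|\le C_0$. The same matrices give the bound $2C_0$ on a neighborhood of the list. Cover the compact set of lists by finitely many such neighborhoods, with matrices $O_{ij}$. Take smooth functions $g_j$ supported in them with $\sum_jg_j^2=1$, and set

$$
dB^i=\sum_jg_j(H)\,O_{ij}\,dW'_j ,
$$

where $H$ is the current list and the $W'_j$ are $d$-dimensional. The cohort's sum of the $M^i$ then has quadratic variation at rate at most $4C_0^2$.

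Regimes change only at deterministic times. Between them the coefficients are locally Lipschitz, so the system has a strong solution. By Lévy's characterization each $B^i$ is a Brownian motion for the joint filtration. Each chain therefore solves (2) and does not explode, and the coupling is fresh.

### C.2 A member that crosses

From now on we time a cohort so that its common phase is $[-L,L]$. All estimates are uniform in $k$.

We use one martingale bound twice. Let $Y$ be a bounded continuous martingale on $[-L,L]$ that stays positive if it starts positive. Weight the probability measure by $Y_L$. Under the weighted measure, Girsanov's theorem gives $\log(Y_t/Y_{-L})=\widetilde N_t+\frac12\langle\widetilde N\rangle_t$ for a local martingale $\widetilde N$. Apply the maximal inequality to the stochastic exponential of $-\varepsilon^{1/4}\widetilde N$. With weighted probability at least $1-\exp(-\varepsilon^{-1/4})$,

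$$
\varepsilon\log\frac{Y_t}{Y_{-L}}\ge(1-\varepsilon^{1/4})\frac\varepsilon2\langle\log Y\rangle_t-\sqrt\varepsilon
\qquad\text{for all }|t|\le L. \tag{11}
$$

Consider the event that one stationary chain joins cohort $k$ on side $\pm$ and is on the other side $R$ time units after the block ends. Let $w^\pm_k$ be its probability and $\mathbb Q^\pm$ the conditional law. During the common phase, $\mathbb Q^\pm$ weights the chain's law by its stake on side $\pm$. Put $w=v/(2n)$, so that $\varepsilon\log w\to-\Delta$.

**Lemma 5.**

(i) $w_k^\pm=(1+o(1))w$.

(ii) For each $\omega'>0$, with $\mathbb Q^\pm$-probability at least $1-e^{-c/\varepsilon}$,
$$\varepsilon\log Y_t\le V(\gamma_\pm(t))-\Delta+\omega'\quad\text{for all }|t|\le L.$$

(iii) The process $\xi_t=\sqrt{\varepsilon/2}\,\beta_t$ satisfies $\int_{-L}^L|\xi_t-\nabla V(\gamma_\pm(t))|^2dt\to0$ in $\mathbb Q^\pm$-probability.

*Proof.* We treat side $-$; the other side is the same. Let $E_r$ be the event that the chain is in $A_-$ throughout $[-L-r,-L-\varepsilon]$ and leaves it by time $-L$. Put $w(r,r')=\Pr(E_r,\,X_{r'-L}\in D)$. By stationarity, $w_k^-=w(r,r')$ for some $r\in[1,T]$ and $r'\in[R,T]$.

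On $E_1\cap\{X_{r'-L}\in D\}$ the chain meets $\Sigma$ at a time $u$ after its exit. Outside the exceptional event of Lemma 3, it follows some $\gamma_-(\cdot-s)$ on $[-L-T,u]$. At the exit $V=y_-$, so $s=O(\kappa)$. Since $V(X_u)\ge\Delta$, we also have $u\ge L$. Thus

$$
|X_t-\gamma_-(t)|=O(\kappa)\qquad(-L-T\le t\le L). \tag{12}
$$

(i) For small $\kappa$, (12) keeps the chain in $A_-$ until time $-L-1$. So $0\le w(1,r')-w(r,r')\le e^{-(\Delta+c)/\varepsilon}$. By (8) and (5),

$$
|w(1,r')-w(1,R)|\le\lambda T\Pr(E_1)+\text{tiny}\le e^{-(\Delta+c)/\varepsilon}.
$$

Hence the $w_k^-$ differ from one another by $o(w)$.

It remains to find their sum. In block time, it is the probability of a subevent of $\{X_R\notin D,\ X_{T+R}\in D\}$. A path outside the subevent either reaches level $y_-$ during $[R,R+1]$ or changes sides during $[t_n,T+R]$. By (6) and (5), these cases contribute $o(v)$. So (7) gives $\sum_kw^-_k=(1+o(1))v/2$.

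(ii) By (i), the bound (12) has $\mathbb Q^-$-probability at least $1-e^{-c/\varepsilon}$. Apply (4) at $x=X_t$, with $\kappa$ small.

(iii) By (5) and (i), for every $a>0$,

$$
\mathbb Q^-(Y_{-L}\le a)\le a\Pr(E_1)/w_k^-\le a\,e^{(\Delta-y_-+o(1))/\varepsilon}.
$$

So $\varepsilon\log Y_{-L}\ge y_--\Delta-o(1)$ in probability. With (ii) at $t=L$ and (11), this gives, in probability,

$$
\int_{-L}^L|\xi|^2\le V(\gamma_-(L))-y_-+o(1)=\int_{-L}^L|\nabla V(\gamma_-)|^2+o(1).
$$

Under $\mathbb Q^-$ we have $dX=(2\xi-\nabla V(X))\,dt+\sqrt{2\varepsilon}\,d\widetilde B$ for a Brownian motion $\widetilde B$. Since $\kappa$ in (12) is arbitrary, $\int_{-L}^t\xi\to\int_{-L}^t\nabla V(\gamma_-)$ uniformly in $t$, in probability. Integration by parts gives $\int\xi\cdot\nabla V(\gamma_-)\to\int|\nabla V(\gamma_-)|^2$. Expanding the square proves (iii). ∎

### C.3 Crossings come in large cohorts

Let $\Psi_j=\sum_i\psi(X^i_{jT})$. In this subsection we assume $\mathbb E\Psi_0^2\le K$.

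**Lemma 6 (Initial balance).** At time $-L$, $\ \mathbb E|m_\pm-Kw|=o(Kw)$.

*Proof.* Until it joins a cohort, chain $i$ is a function of $X^i_0$ and $W^i$. So the initial stakes on a given side are independent given $\mathcal F_0$. Replace by zero every stake larger than $e^{(y_\pm-\Delta+\omega)/\varepsilon}$. By Lemma 5(ii), this changes the total by $o(Kw)$ in $L^1$. By (9) at $t=-L$, the cutoff is $o(Kw)$. The expected conditional variance of the truncated total is therefore $o(K^2w^2)$.

Its conditional mean is $\sum_iP_RF(X_0^i)$, where $F(x)\in[0,1]$ is the mean truncated stake given $X_R=x$. We have $\pi(F)=(1+o(1))w$ and

$$
\sum_iP_RF(X_0^i)=K\pi(F)+e^{-\lambda R}\langle F,\psi\rangle\Psi_0+\text{tiny}.
$$

By (8), $\psi$ is a uniformly bounded function plus a tiny one, so $|\langle F,\psi\rangle|\le Cw$. Since $\mathbb E|\Psi_0|\le\sqrt K$, the middle term is $o(Kw)$ in $L^1$. ∎

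Let $\bar m=\mathbb Em_t=(2+o(1))Kw$, and let $\mathbb Q$ have density $m_L/\bar m$.

**Lemma 7.** $\mathbb Q(\text{the cohort is large})\to1$.

*Proof.* Let $\tau$ be the first time that $\max_iY^i\ge\varepsilon^4m$, capped at $L$.

*Step 1 (balance persists).* The maximal inequality and $m\le K$ give

$$
\mathbb E\sup m\le\bar m\big(1+\log(K/\bar m)\big)\le C\bar m/\varepsilon.
$$

Itô's formula for $Y\log Y$ and Jensen's inequality give

$$
\mathbb E\sum_i\int_{-L}^LY^i|\beta^i|^2dt\le2\sum_i\mathbb E\Big[Y^i_{-L}\log\frac1{Y^i_{-L}}\Big]\le2\bar m\log\frac K{\bar m}\le\frac{C\bar m}\varepsilon .
$$

By (10), $\langle G\rangle_\tau\le\varepsilon^4(\sup m)\sum_i\int Y^i|\beta^i|^2dt$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, with Lemma 6, yield

$$
\mathbb E|G_\tau|\le\mathbb E|G_{-L}|+C\varepsilon\bar m=o(\bar m).
$$

Under $\mathbb Q$ the ratio $G/m$ is a martingale, and $\mathbb E_{\mathbb Q}|G_\tau/m_\tau|=\mathbb E|G_\tau|/\bar m$. Hence $\sup_{t\le\tau}|G_t|/m_t\to0$ in $\mathbb Q$-probability.

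*Step 2 (the total stake grows).* Taking each member's own sign, put

$$
\varphi_t=\sum_i\frac{Y^i_t}{m_t}\Big(\sqrt{p_\pm(t)}-|\xi^i_t|\Big)_+ .
$$

The density of $\mathbb Q$ at time $t$ cancels the denominator. So $\mathbb E_{\mathbb Q}\varphi_t$ is a convex combination of the corresponding single-chain expectations under $\mathbb Q^\pm$. By Lemma 5(iii) and bounded convergence, $\mathbb E_{\mathbb Q}\int\varphi_t\,dt\to0$.

Since $\beta^i\cdot\nu^i\ge|\beta^i|-1$ and $2m_\pm\ge m-|G|$,

$$
\sqrt{\frac\varepsilon2}\,\frac{2S}m\ge\Big(1-\frac{|G|}m\Big)\sqrt{p_*}-2\varphi-4\sqrt\varepsilon .
$$

By (10) and Step 1, $\frac\varepsilon2\langle\log m\rangle_t\ge\int_{-L}^tp_*-o(1)$ uniformly for $t\le\tau$, in $\mathbb Q$-probability. Also $\mathbb Q(m_{-L}\le\varepsilon\bar m)\le\varepsilon$ and $\varepsilon\log\bar m\to\alpha-\Delta$. Now apply (11) to $m$. With $\mathbb Q$-probability tending to one,

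$$
\varepsilon\log m_t\ge\alpha-\Delta+\int_{-L}^tp_*-\omega\qquad\text{for all }t\le\tau. \tag{13}
$$

*Step 3 (no member dominates).* Let $\mathcal B_i$ be the event that member $i$ violates the bound of Lemma 5(ii), with $\omega'=\omega$, at time $\tau$. Suppose (13) holds and $\tau<L$. Some member has $Y^i_\tau\ge\varepsilon^4m_\tau$, and (9) shows that $\mathcal B_i$ occurs for it. By optional stopping,

$$
\mathbb Q\big(\exists i:\ \mathcal B_i,\ Y^i_\tau\ge\varepsilon^4m_\tau\big)
\le\frac{\sum_i\mathbb E[Y_\tau^i;\mathcal B_i]}{\varepsilon^4\bar m}
=\frac{\sum_i\mathbb E[Y_L^i;\mathcal B_i]}{\varepsilon^4\bar m}
\le\varepsilon^{-4}e^{-c/\varepsilon}.
$$

So $\tau=L$ with $\mathbb Q$-probability tending to one. Then (13) gives $m_L\ge e^{3\omega/\varepsilon}$. ∎

### C.4 Proof of Theorem 2

Assume $\mathbb E\Psi_0^2\le K$. Let $\mathcal A$ be the part of $\sum_i\mathbb E\int_0^T|H^i|^2dt$ accumulated by members of large cohorts during their final phase. By Lemma 2, the whole sum is $(1+o(1))Kv$. Different cohorts and privately driven chains use independent noise. So (10) and the bound for the final phase give

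$$
\mathbb EZ_0^2\le(1+o(1))Kv-\mathcal A+4C_0^2T\sum_{k=1}^n\Pr(\text{cohort }k\text{ is large}). \tag{14}
$$

By Markov's inequality each probability is at most $\bar me^{-\omega/\varepsilon}$. The $n$ values of $\bar m$ sum to $(1+o(1))Kv$. Since $Te^{-\omega/\varepsilon}\to0$, the last term of (14) is $o(Kv)$.

The process $M^i(1-M^i)+\int|H^i|^2dt$ is a martingale, and $M^i(1-M^i)=Y^i(1-Y^i)$ for a member. Each chain joins at most one cohort, so

$$
\mathcal A\ge\sum_k\Big(\bar m\,\mathbb Q(\text{large})-\sum_i\mathbb E(Y^i_L)^2\Big)-K\,\pi\big(q(1-q)\big).
$$

By Lemma 5(ii) with small $\omega'$, $\sum_i\mathbb E(Y_L^i)^2=o(\bar m)$. By (7) and $q(1-q)\le|q-\mathbf 1_D|$, the last term is $o(Kv)$. Lemma 7 now gives $\mathcal A\ge(1-o(1))Kv$. Hence $\mathbb EZ_0^2=o(Kv)$, uniformly over joint starting laws with marginals $\pi$ and $\mathbb E\Psi_0^2\le K$.

Independent starts have $\mathbb E\Psi_0^2=K$, and this bound passes from one block to the next. Indeed, by (8),

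$$
Z_j=be^{-\lambda R}\big(\Psi_{j+1}-e^{-\lambda T}\Psi_j\big)+\text{tiny},
$$

and the expression in parentheses is orthogonal to $\Psi_j$. If $\mathbb E\Psi_j^2\le K$, then

$$
\mathbb E\Psi_{j+1}^2\le e^{-2\lambda T}K+o(K\lambda T)\le K .
$$

By induction, $\mathbb EZ_j^2=o(Kv)$ uniformly in $j$. The construction did not use $f$, so Lemma 2 with $\varrho=0$ proves the theorem for every $f$ that separates the modes. ∎
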